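\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FR}{\mathsf{FR}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ph}{\varphi}
\newcommand{\ind}{\mathbf{1}}

\title{The Limits of Convex and Linear Bids\\ in Greedy Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buhai et al.\ recently improved the Lagrangian-multiplier-preserving (LMP) ratio of the greedy facility location algorithm by changing how clients bid. A linear bid achieves $1.9499$, and a mixture of thirteen linear bids achieves $1.844$. They also report that their factor-revealing program cannot certify a ratio below $1.8$. This limits the analysis, but leaves open how well the algorithm itself can do.

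We show that $1.844$ is within $0.024$ of optimal among convex bids, a class that contains every mixture of linear bids. For each convex bidding function we construct an instance with uniform opening costs on which the algorithm, run with the multiplier that Buhai et al.\ prescribe, is not $1.82$-LMP. If the bid is only $1$-Lipschitz in the budget, the same holds with $1.8$.

For linear bids we determine the best value of the factor-revealing program to within $0.012$: it exceeds $1.888$ for every slope, and equals $1.9$ for the slope $1+1/\sqrt{10}$. This lowers the guarantee of their $k$-median algorithm from $1.95$ to $1.9+\varepsilon$.
\end{abstract}

\tableofcontents

\section{Introduction}

In metric facility location we are given clients and facilities in a metric space, together with an opening cost $f$. We seek a set $S$ of facilities that minimizes $\cost(S)+f|S|$, where $\cost(S)=\sum_j d(j,S)$ is the total distance from the clients to $S$. This is the Lagrangian relaxation of $k$-median. Jain and Vazirani~\cite{JV01} showed how to obtain $k$-median algorithms from facility location algorithms that are \emph{Lagrangian-multiplier-preserving} (LMP), meaning that they lose their approximation factor on the connection cost only.

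The greedy algorithm of Jain, Mahdian, Markakis, Saberi and Vazirani~\cite{JMS02,JMM03} is $2$-LMP, and it is hard to do better than $1+2/e\approx1.736$~\cite{GK99,JMS02}. In this algorithm, a client with budget $\alpha$ offers $[\alpha-d]^+$ to a facility at distance $d$. Cohen-Addad, Grandoni, Lee and Schwiegelshohn~\cite{CGLS23} went slightly below $2$ by adding local search.

Buhai, Cohen-Addad, Fleischmann, Gupta, Jub\'es Monforte, Pittu, Stouras, Svensson and Vogl~\cite{BCF26} obtained a much larger gain by replacing the offer with a general \emph{bidding function} $\beta(\alpha,d)$. They bound the LMP ratio by the value $\FR(\beta)$ of a factor-revealing program. For the \emph{linear} bids $\beta_\gamma(\alpha,d)=[\alpha-\gamma d]^+$ they prove that $\FR(\beta_\gamma)=2-(\gamma-1)^2$ for $1\le\gamma\le1.224$, the point at which their dual certificate stops working. Their Remark~1.5 reports two further results, found by an AI model and certified in Lean: a mixture of thirteen linear bids achieves $1.844$, and $\FR(\beta)\ge1.8$ for every admissible $\beta$.

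The second result concerns the program, which ignores the fact that all facilities cost the same. It does not exclude that a well-chosen mixture of linear bids is $(1+2/e)$-LMP on the instances that arise from $k$-median. Nor does it say how much is lost by stopping at $\gamma=1.224$. We address both questions.

\subsection{Our Contribution}

Call a bidding function \emph{convex} if $\beta(\cdot,1)$ is convex, and \emph{Lipschitz} if $\beta(\cdot,1)$ is $1$-Lipschitz, so that a bid never grows faster than the budget behind it. Every mixture of linear bids is convex, and every convex bidding function is Lipschitz. Our main result is a lower bound on the algorithm itself.

\begin{theorem}\label{thm:convex}
No convex bidding function is $1.82$-LMP in the sense of Definition~\ref{def:lmp}. The counterexamples have uniform opening costs and do not depend on tie-breaking.
\end{theorem}

In particular, $\FR(\beta)>1.82$ for all convex $\beta$, and no choice of slopes and weights improves the ratio $1.844$ by more than $0.024$. Convexity can be weakened at a small loss.

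\begin{theorem}\label{thm:lip}
No Lipschitz bidding function is $1.8$-LMP in the sense of Definition~\ref{def:lmp}.
\end{theorem}

For linear bids we give nearly matching bounds on the program.

\begin{theorem}\label{thm:linear}
We have $\FR(\beta_\gamma)>1.888$ for every $\gamma\ge1$, and $\FR(\beta_\gamma)=1.9$ for $\gamma=1+1/\sqrt{10}$.
\end{theorem}

By Theorem~\ref{thm:cited}, the upper bound yields a $(1.9+\varepsilon)$-approximation for $k$-median that opens $k+O_\varepsilon(\log n)$ centers. The framework of~\cite{CGL25}, as used in~\cite[Section~1.1]{BCF26}, combines such an algorithm with the $(1.89+\varepsilon)$-approximation for stable instances~\cite[Theorem~1.3]{BCF26}. Changing the slope therefore turns the randomized $1.95$-approximation of~\cite{BCF26} into a $(1.9+\varepsilon)$-approximation.

All three proofs revolve around one random variable $T$, the \emph{observation time}. The bids for an optimal facility never exceed its opening cost. We apply this fact when the clock first shows $T$ times the distance from that facility to the nearest open one. Clients that leave early to pay for other facilities need $T$ to be small, while clients that keep waiting need $T$ to be large. For the lower bounds we show that a good ratio forces a suitable $T$ to exist, and that the two needs conflict. For the upper bound we exhibit one $T$ and use it on all instances.

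\begin{remark}
We do not determine the optimal bid, and we prove nothing about bids that are not Lipschitz. Theorems~\ref{thm:convex} and~\ref{thm:lip} use the multiplier prescribed in~\cite{BCF26} and allow no post-processing. The bound $1.888$ is about the program only. Finally, $1.9+\varepsilon$ is a guarantee for this particular algorithm; better ratios for $k$-median are known.
\end{remark}

\subsection{Further Related Work}

\paragraph{LP rounding.} A preprint of OpenAI~\cite{OAI26} gives a $(1+2/e+\varepsilon)$-approximation for $k$-median by iterative rounding; see also~\cite{BGH26}. Hajiaghayi, Mahdian and Mirrokni~\cite{HMM26} build on it for facility location. Our results separate Lipschitz bids from this threshold.

\paragraph{Modified bids.} Scaled bids are also used for $k$-means~\cite{CCG26,ACC26}. There a client's bid depends on how it was connected, which is outside the model studied here.

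\paragraph{Origins of the techniques.} Averaging the no-overbidding constraints is the standard way to bound factor-revealing programs~\cite{JMM03}. The certificate of~\cite{BCF26} does so with weights that are computed recursively for each bidding pattern, and its derivation already uses the distance to the nearest open facility. Candogan and Feng~\cite{CF23} analyze another greedy algorithm at a carefully chosen observation time. Our instances combine the tight example for $\beta_\gamma$ in~\cite[Section~3.1]{BCF26} with the gradual loss of clients familiar from coverage instances~\cite{GK99}. We have not examined the Lean proof of the bound $1.8$, and we do not use it.

\subsection{Outline}

Section~\ref{sec:prelim} recalls the algorithm and the program. Section~\ref{sec:inst} constructs the hard instances. Section~\ref{sec:convex} proves Theorems~\ref{thm:convex} and~\ref{thm:lip}, and Section~\ref{sec:linear} proves Theorem~\ref{thm:linear}. Three numerical lemmas, all checkable with a calculator, are proved in Appendix~\ref{app}.

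\section{Preliminaries}\label{sec:prelim}

We write $[x]^+=\max\{x,0\}$ and $\E[X;\mathcal A]=\E[X\ind_{\mathcal A}]$, and we let $\ph=(1+\sqrt5)/2$.

A \emph{bidding function} is an admissible function in the sense of~\cite[Definition~3.1]{BCF26}. We use only the following properties: $\beta$ is continuous, positively homogeneous, non-decreasing in $\alpha$, non-increasing in $d$, and $0\le\beta(\alpha,d)\le[\alpha-d]^+$. We exclude the zero function, so $\beta(1,0)>0$. Throughout, $h(u)=\beta(u,1)$.

The greedy algorithm runs a clock $t$ from $0$ and maintains a set $S$ of open facilities, initially empty. Client $j$ has \emph{value} $v_j=\min\{t,d(j,S)\}$ and bids $\beta(v_j,d(i,j))$ for facility $i$. A facility opens when its bids sum to $f$. Client $j$ is \emph{active} while $t<d(j,S)$, and the algorithm stops when no client is active.

\begin{definition}[LMP bids]\label{def:lmp}
A bidding function is \emph{$\rho$-LMP} if, for every metric instance and every uniform opening cost $f$, the output $S$ satisfies
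\[
\cost(S)+f|S|\le\rho\cdot\cost(S^\star)+f|S^\star|\qquad\text{for all sets $S^\star$ of facilities.}
\]
\end{definition}

This is the guarantee of~\cite[Theorem~4.2]{BCF26}, with our $f$ in the role of their scaled cost $\hat f$.

\begin{definition}[Factor-revealing program~\cite{BCF26}]
$\FR(\beta)$ is the supremum of
\[
\sum_{j=1}^n\Bigl(\sum_{k=j}^n\beta(r_{j,k},r_{j,k+1})+r_{j,n+1}\Bigr)-f
\]
over all $n\ge1$ and all non-negative $f$, $d_j$, $r_{j,k}$ with $\sum_jd_j=1$ and
\begin{align}
r_{j,k+1}&\le r_{j,k}&&(j\le k\le n),\label{eq:mono}\\
r_{k,k}&\le r_{j,k}+d_j+d_k&&(j<k\le n),\label{eq:tri}\\
r_{j,l}&\le r_{k,l}+d_j+d_k&&(j,k<l\le n+1),\label{eq:met}\\
\textstyle\sum_{j<k}\beta(r_{j,k},d_j)+\sum_{j\ge k}\beta(r_{k,k},d_j)&\le f&&(k\le n).\label{eq:fac}
\end{align}
\end{definition}

\begin{theorem}[{\cite[Theorems~4.2 and~5.16]{BCF26}}]\label{thm:cited}
If $\rho\ge\max\{1,\FR(\beta)\}$, then $\beta$ is $\rho$-LMP. If moreover $\beta=\beta_\gamma$ and $\rho\ge1.01\gamma$, then for every small $\varepsilon>0$ one can find in polynomial time $k+O(\log n/\varepsilon^2)$ centers whose cost is at most $(1+\varepsilon)\rho$ times the $k$-median optimum.
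\end{theorem}

\section{Hard Instances and Observation Times}\label{sec:inst}

\subsection{Client Types}

Picture an optimal facility, the \emph{center}, that the algorithm never opens and that lies at distance $1$ from the nearest open facility. A client at distance $d$ from the center can wait until time $1+d$ and then connect at distance $1+d$. It can also help pay for a facility at distance $1-d$. This lowers its own bid for the center and brings no facility closer to the center.

\begin{definition}[Types]
A \emph{type} is a triple $(d,a,c)$, consisting of a distance to the center, a stopping time and a final connection cost. It is either \emph{passive}, with $d>0$ and $a=c=1+d$, or \emph{paying}, with $0<d<1$ and $c=1-d\le a\le1+d$. Its cost and its bid at time $t$ are
\[
C=c+\beta(a,c),\qquad b(t)=\begin{cases}\beta(t,d)&\text{if }t\le a,\\ \beta(c,d)&\text{if }t>a.\end{cases}
\]
Given $\rho$, a random variable $T$ with values in $[1,\infty]$ \emph{covers} the type if $C-\E\,b(T)\le\rho d$.
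\end{definition}

\begin{lemma}\label{lem:time}
\emph{(a)} If $\beta$ is $\rho$-LMP, then a single $T$ covers all passive types and all paying types with $d\le1/2$. \emph{(b)} If $\FR(\beta)\le\rho$, then a single $T$ covers all types.
\end{lemma}

As a first application, take the paying type with $d=1/(r+1)$ and let $a$ increase to $1$. Since $T\ge1>a$, the distribution of $T$ plays no role. Dividing by $d$, we obtain under either hypothesis
\begin{equation}\label{eq:F}
r+r\,h(1+1/r)-h(r)\le\rho\qquad\text{for all }r\ge1.
\end{equation}
For $\beta_\gamma$ and $r=\gamma$, this is the lower bound $2-(\gamma-1)^2$ of~\cite{BCF26}. For $r=\ph$ the two arguments of $h$ coincide, which is why the golden ratio appears below.

\subsection{Proof of Lemma~\ref{lem:time}}

Suppose that no $T$ covers the types in question. We first build one cluster of clients, and then turn it into a solution of the program and into an instance.

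\paragraph{One cluster.} Each $b$ is bounded and upper semicontinuous on $[1,\infty]$. The distributions that cover a given type therefore form a weakly closed set. By compactness, some finite list of types $(d_i,a_i,c_i)$ cannot be covered simultaneously.

Apply the minimax theorem to these types and the times in $\mathcal T=\{a_i:a_i\ge1\}\cup\{\infty\}$. It gives weights $n_i$ with $\sum_in_ib_i(t)<\sum_in_i(C_i-\rho d_i)$ for all $t\in\mathcal T$. As the inequalities are strict, we may take the $n_i$ to be positive integers. Rounding any $t\ge1$ up to $\mathcal T$ decreases no $b_i$. So there is a number $F$ with
\[
\sum_in_ib_i(t)<F<\sum_in_i(C_i-\rho d_i)\qquad\text{for all }t\ge1.
\]

The cluster consists of $n_i$ clients of each type $i$, and of $M$ \emph{core} clients with $(d,a,c)=(0,1,1)$. Put $\beta_0=\beta(1,0)\in(0,1]$ and $f=M\beta_0+F$. For large $M$,
\begin{equation}\label{eq:closed}
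M\beta_0\min\{t,1\}+\sum_in_ib_i(t)<f\qquad\text{for all }t\ge0.
\end{equation}
To see this, fix $t_0\in(0,1)$ larger than every $a_i<1$. On $[t_0,1]$ the left side is non-decreasing, and on $[0,t_0]$ it is at most $M\beta_0t_0+\sum_in_i$. Moreover,
\begin{equation}\label{eq:gap}
M+\sum_in_iC_i-f-\rho\sum_in_id_i\ \ge\ \sum_in_i(C_i-\rho d_i)-F\ >\ 0,
\end{equation}
and the middle expression does not depend on $M$.

\paragraph{Part (b).} Order the clients of the cluster by stopping time. Set $r_{j,j}=a_j$, and $r_{j,k}=c_j$ for $k>j$. Constraints \eqref{eq:mono}--\eqref{eq:met} follow from $1-d_j\le c_j\le a_j\le1+d_j$. Constraint \eqref{eq:fac} follows from \eqref{eq:closed} at $t=a_k$. After normalizing, \eqref{eq:gap} gives $\FR(\beta)>\rho$.

\paragraph{Part (a).} Every facility must now cost $f$, so we let many clusters share the facilities that they pay for. We use the shortest-path metric of the following graph.
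\begin{itemize}
\item A \emph{root} facility has more than $2f/\beta_0$ co-located clients.
\item There are $N$ \emph{centers}, each joined to the root by an edge of length $1$. Each center has its own copy of the cluster, with every client attached by an edge of length $d$.
\item For a paying type $i$ with $p_i=\beta(a_i,c_i)>0$, we split its $Nn_i$ clients into groups of size $g_i=\lfloor f/p_i\rfloor+1$. Here $N$ is a common multiple of the $g_i$. Each group gets a \emph{decoy} facility, joined to its members by edges of length $c_i$. If $p_i=0$, the root serves as the decoy of all these clients.
\end{itemize}
Any two facilities are at distance at least $1$, and $d\le c$ for all our types. Hence a client is at distance at least $1+d$ from every facility other than its center and its decoy. The root opens before time $1/2$, so the value of the client never exceeds $1+d$. It therefore bids only for its center and its decoy. Likewise, the clients at the root bid only for the root.

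As long as no center is open, each decoy of type $i$ opens before time $a_i$, because $g_ip_i>f$. (For the root, use $a_i\ge1/2$.) So a client bids at most $b(t)$ for its center at time $t$. By \eqref{eq:closed}, no center ever opens.

Thus $S$ consists of the root and the decoys. Let $S^\star$ consist of the root and the centers. Reading $f/g_i$ as $0$ for types without decoys of their own, we get
\begin{align*}
\cost(S)+f|S|&=f+N\Bigl(M+\sum_in_i(c_i+f/g_i)\Bigr),\\
\rho\cdot\cost(S^\star)+f|S^\star|&=f+N\Bigl(f+\rho\sum_in_id_i\Bigr).
\end{align*}
As $M\to\infty$ we have $c_i+f/g_i\to C_i$. By \eqref{eq:gap}, the first line exceeds the second for large $M$, so $\beta$ is not $\rho$-LMP.\qed

\section{Lower Bounds for Convex and Lipschitz Bids}\label{sec:convex}

Suppose that $\beta$ is $\rho$-LMP, and let $T$ be given by Lemma~\ref{lem:time}(a). Put $\sigma=2-\rho$. For $u\ge1$, let $\ell(u)=u-1-h(u)$ be the amount withheld relative to the classical bid. Then \eqref{eq:F} reads
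\begin{equation}\label{eq:Fl}
r\,\ell(1+1/r)\ge\sigma+\ell(r)\qquad(r\ge1).
\end{equation}
Taking $r=\ph$ shows that $\ell(\ph)=\ph\sigma+\delta$ for some $\delta\ge0$.

In Sections~\ref{sec:shape}--\ref{sec:proofconvex}, $\beta$ is convex and $\rho=1.82$, so $\sigma=0.18$. We will give a weighted family of types whose total cost is too large at \emph{every} observation time. We first check this for one reference bid, and then bound the effect of deviating from it.

\subsection{The Shape of a Good Convex Bid}\label{sec:shape}

Since $h$ is convex and $h(u)\le u$, its slopes are at most $1$. So $\ell$ is concave and non-decreasing, with $\ell(1)=0$. For $u\ge1$ define
\[
\psi(u)=\min\{\ph(u-1),1\},\qquad h_0(u)=u-1-\ph\sigma\psi(u),\qquad\zeta(u)=[\ell(u)-\ell(\ph)]^+.
\]
The reference bid $h_0$ is a mixture of the linear bids with slopes $1$ and $\ph$.

\begin{lemma}\label{lem:shape}
We have $h\le h_0-\delta\psi-\zeta$ on $[1,\infty)$, with equality at $1$ and on $[\ph,\infty)$. Moreover,
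\[
\zeta(\ph+y)\le\sigma y+(y/\ph+1/\ph^2)\,\delta\qquad\text{for all }y>0.
\]
\end{lemma}

\begin{proof}
The first claim says that $\ell$ lies above its chord on $[1,\ph]$. For the second, let $r=\ph+y$, so that $1+1/r=\ph-y/(\ph r)$. Concavity gives $\ell(1+1/r)\le\ell(\ph)-\zeta(r)/(\ph r)$. Substituting into \eqref{eq:Fl} yields $\ph\,\zeta(r)\le(r-1)\ell(\ph)-\sigma=\ph\sigma y+(y+1/\ph)\delta$.
\end{proof}

\subsection{A Weighted Family of Types}

It is convenient to also measure time by $z=z(t)=1+\ph^2(t-1)$. For $z\in[1,2]$ let
\[
\omega(z)=\min\{1.263-0.495z,\ 1.583-0.769z\}+\min\{0.008,\ 0.4\,[z-1.7]^+\},\qquad W(z)=\omega(z)/z.
\]
Both functions are positive and decreasing. Our measure $w$ on types has three parts.
\begin{itemize}
\item The passive type with $d=1/1.52$ has weight $1$.
\item The \emph{golden} types are the paying types with $d=\ph^{-2}$ and $1\le z(a)\le2$. Those with $z(a)\ge z$ have total weight $W(z)$.
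\item The four \emph{late} types are the paying types with $d=1/(r+1)$ and $a=1+d$, for $r=1,\ 1.15,\ 1.3,\ 1.45$. Their weights are $w_r=0.14,\ 0.035,\ 0.031,\ 0.027$, respectively. Thus $\sum w_r=0.233$ and $\sum rw_r=0.2597$.
\end{itemize}
All the paying types have $d\le1/2$, so $T$ covers the whole family.

For any type, write $r=c/d$ and $u=a/c$. Let $V_t=t/d$ if $t\le a$, and $V_t=r$ otherwise. The passive type has $u=1$, and all others have $u\ge\ph$. Define the \emph{excess}
\[
X_t(h)=\int\bigl(r+r\,h(u)-h(V_t)-\rho\bigr)\,dw.
\]
The integrand equals $(C-b(t)-\rho d)/d$, and therefore
\begin{equation}\label{eq:excess}
\E\,X_T(h)\le0.
\end{equation}
To control $\zeta$, we compare payments with bids through the functions
\[
\Pi(y)=\int r\min\{y,[u-\ph]^+\}\,dw,\qquad\Lambda_t(y)=\int\min\{y,[V_t-\ph]^+\}\,dw.
\]
We distinguish two ranges of $t\in[1,\infty]$, with the constants in Table~\ref{tab}. The next two lemmas do not involve $\beta$, and are proved in Appendix~\ref{app}.

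\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
Range & $x_0$ & $x_1$ & $A$ & $y_0$ & $B$\\
\midrule
$z(t)\le1.7$ & $0.0167$ & $0.33$ & $0.70$ & $0.125$ & $0.81$\\
$z(t)>1.7$ & $0.0089$ & $0.26$ & $0.52$ & $0.09$ & $0.99$\\
\bottomrule
\end{tabular}
\caption{The constants for the two ranges of $t$.}\label{tab}
\end{table}

\begin{lemma}\label{lem:base}
For all $t$, we have $X_t(h_0)\ge x_0$ and $\int(\psi(V_t)-r\psi(u))\,dw\ge x_1$.
\end{lemma}

\begin{lemma}\label{lem:compare}
For all $t$ and all $y\ge0$, we have $\Pi(y)\le\Lambda_t(y)+A\min\{y,y_0\}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{sec:proofconvex}

The function $\zeta$ vanishes up to $\ph$, and is concave and non-decreasing afterwards. On a bounded interval it is therefore a non-negative mixture of the functions $v\mapsto\min\{y,[v-\ph]^+\}$. Integrating Lemma~\ref{lem:compare} over this mixture gives
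\[
\int\bigl(r\zeta(u)-\zeta(V_t)\bigr)\,dw\le A\,\zeta(\ph+y_0).
\]
Together with Lemmas~\ref{lem:shape} and~\ref{lem:base}, this yields
\[
X_t(h)\ \ge\ x_0+\delta x_1-A\,\zeta(\ph+y_0)\ \ge\ (x_0-\sigma Ay_0)+\delta\bigl(x_1-A(y_0/\ph+1/\ph^2)\bigr).
\]
In the first range, $\sigma Ay_0=0.01575$ and $A(y_0/\ph+1/\ph^2)<0.322$. In the second range, these quantities are $0.008424$ and less than $0.228$. Since $\delta\ge0$, we get $X_t(h)>0.0004$ for every $t\in[1,\infty]$. This contradicts \eqref{eq:excess}.\qed

\subsection{Proof of Theorem~\ref{thm:lip}}

Now let $\beta$ be Lipschitz and $\rho=1.8$, so $\sigma=0.2$. Then $\ell$ is still non-decreasing. Write $\eta=\ell(\sqrt5)=\ell(\ph)+\kappa$, where $0\le\kappa\le\sqrt5-\ph=1/\ph$. Put $Z=z(T)$ and $z_0=0.8+\eta/\ph=1+(\delta+\kappa)/\ph$.

We have $h(\ph^2T)-h(\ph)\le Z-\kappa$ whenever $T$ is finite. Fix $z\in[1,2]$, take the paying type with $d=\ph^{-2}$, and let $z(a)$ increase to $z$. Its covering inequality gives the second inequality in
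\begin{equation}\label{eq:lip}
z-\kappa\ \le\ \ph\,h(1+z/\ph)+\ph\eta-\kappa\ \le\ z_0+\E[Z-\kappa;\,Z<z].
\end{equation}
The first inequality holds because $\ell(1+z/\ph)\le\eta$.

Let $Z_p$ be the $p$-quantile of $Z$, and let $p^\star=\Pr[Z<2]$. For $p<p^\star$, \eqref{eq:lip} gives $Z_p-\kappa\le z_0+\int_0^p(Z_q-\kappa)\,dq$. By Gr\"onwall's inequality, the right side is at most $z_0e^p$. Applying \eqref{eq:lip} at $z=Z_p$ and at $z=2$, we obtain
\[
h(1+Z_p/\ph)\le(z_0e^p+\kappa)/\ph-\eta\quad(p<p^\star),\qquad\quad z_0e^{p^\star}+\kappa\ge2.
\]

The passive type with $d=1/\ph$ gives $\ph-0.8\le\E\,h(\min\{1+Z/\ph,\ph^2\})$. We use the bound above for the quantiles with $z_0e^p+\kappa<2$, and $h(\ph^2)\le\ph-\eta$ for the others. The substitution $z=z_0e^p+\kappa$ leads to
\[
0.8\ \ge\ \eta+\frac1\ph\int_{\min\{2,\,z_0+\kappa\}}^2\frac{\ph^2-z}{z-\kappa}\,dz.
\]
The integrand is at most $\ph$, so the right side increases with $\delta$. At $\delta=0$ it equals
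\[
R(\kappa)=\frac\ph5-\frac1\ph+2\kappa+\frac{\ph^2-\kappa}{\ph}\ln\frac{2-\kappa}{1+\kappa/\ph}.
\]
With $s_1=1/(2-\kappa)$ and $s_2=1/(\ph+\kappa)$, we have $\ph R''=(s_1+s_2)\bigl(2-(\ph^2-\kappa)(s_1-s_2)\bigr)$. This is positive, since $s_1-s_2<0.28$. As $R(0.15)>0.808$ and $|R'(0.15)|<0.013$, we get $R>0.801$ on $[0,1/\ph]$, a contradiction.\qed

\section{The Best Linear Bid}\label{sec:linear}

In this section $\beta=\beta_\gamma$, so $h(u)=[u-\gamma]^+$. We write $\xi=\gamma-1$ and $\theta=1/(\gamma+1)$. For an observation time $T$, let $G(a)=\Pr[T\le a]$, $\bar G=1-G$ and $U(a)=\E[a-T]^+$. Note that $U'=G$ almost everywhere.

\subsection{Lower Bound on the Factor-Revealing Program}

Suppose that $\FR(\beta_\gamma)\le\rho=1.888$, and let $T$ be given by Lemma~\ref{lem:time}(b). By \eqref{eq:F} we have $2-\xi^2\le\rho<17/9$, so $\xi>1/3$. The passive type with $d=1/\xi$ never bids, so $\gamma\le\rho$.

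For $\theta\le d\le1/\gamma$ we have $1-d\le\gamma d\le T$. The paying types then give
\begin{equation}\label{eq:ode}
(a-\gamma d)\,G(a)-U(a)\ \ge\ a-\xi(1-d)-\rho d\qquad(1-d\le a\le1+d).
\end{equation}
We integrate this inequality along two segments. Put $s_0=\rho-1+\xi^2\in(0,2)$, $L=\ln(2/s_0)$ and $q=\rho/\gamma-1$.

First take $d=\theta$ and $a=\theta(\gamma+s)$ for $s\in[s_0,2]$. Then \eqref{eq:ode} says that $U(a)/(\theta s)$ has derivative at least $(s-s_0)/s^2$ with respect to $s$. Hence $U(1+\theta)\ge\theta(2L-2+s_0)$.

Next take $a=1+d$, and define $Y(d)=U(1+d)+1-\xi-q(1+d)$. The previous bound reads $Y(\theta)\ge2\theta(L-q)$. Inequality \eqref{eq:ode} becomes $(1-\xi d)Y'\ge Y$, so $(1-\xi d)^{1/\xi}\,Y(d)$ is non-decreasing on $[\theta,1/\gamma]$. Finally, the passive type with $d=1/\gamma$ gives $U(1+1/\gamma)\le q$. Altogether,
\begin{equation}\label{eq:nec}
(2\gamma\theta)^{\gamma/\xi}\,(L-q)\ \le\ \gamma\,Y(1/\gamma)\ \le\ 1-\xi^2-q.
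\end{equation}

We show that \eqref{eq:nec} fails for all $\xi\in[1/3,0.888]$. Its right side is concave in $\xi$ and positive at both endpoints, hence positive throughout. The factor on the left equals $(1-x/2)^{-1/x}$ with $x=\xi/\gamma$. It increases with $x$, so it is at least $\lambda=(8/7)^4$. It thus suffices to show that $Q(\xi)=\lambda(L-q)-(1-\xi^2-q)$ is positive.

We have $Q(1/3)>0.4743-0.4729>0$. Also $0<\xi(\lambda-s_0)\le\xi(0.818-\xi^2)<0.285$, and $\gamma^2/s_0\le1+1/0.888<2.127$ by Cauchy--Schwarz. Therefore
\[
\gamma^2Q'(\xi)=(\lambda-1)\rho-2\xi(\lambda-s_0)\,\gamma^2/s_0>1.332-2\cdot0.285\cdot2.127>0.
\]
This proves the first part of Theorem~\ref{thm:linear}.\qed

\subsection{Upper Bound on the Factor-Revealing Program}

From now on, $\xi=1/\sqrt{10}$ and $\rho=2-\xi^2=1.9$. By \eqref{eq:F}, $\FR(\beta_\gamma)\ge\rho$. For the converse, let $T$ have the non-increasing density
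\[
\pi(t)=\begin{cases}1/(t-\gamma\theta)&\text{if }1\le t\le1+\theta,\\ 0.6&\text{if }1+\theta<t\le1+\theta',\end{cases}
\qquad\text{where }\theta'=\theta+\frac{1-\ln2}{0.6}\approx0.943158.
\]
The first piece has mass $\ln2$. As $G$ is concave on $[1,2]$, we have $\bar G(a)\le2-a$ there. We need the following one-variable estimates, which are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:onevar}
Let $0<d\le10/9$. Then $I(d):=\E[\min\{T,1+d\}-\gamma d]^+-1+0.9d\ge0$. If $d\ge\theta$, then also $J(d):=\E\bigl[[T-\gamma d]^+;\,T\le1+d\bigr]-1+0.9d+\xi[1-d]^+\ge0$.
\end{lemma}

\paragraph{Choosing a constraint.} Fix a feasible solution and ignore the normalization. We may assume that all $r_{j,n+1}=0$, as this does not decrease the objective. By slightly increasing the $d_j$, we may also assume that they are positive. Put $\alpha_k=r_{k,k}$, and define the non-increasing sequence
\[
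m_1=\infty,\qquad m_k=\min_{j<k}\,(r_{j,k}+d_j)\quad(2\le k\le n),\qquad m_{n+1}=0.
\]
Let $K$ be the first index with $\max_{i\le K}\alpha_i\ge T\,m_{K+1}$, and let $K'\le K$ attain this maximum. Write constraint \eqref{eq:fac} for the index $K'$ as $\sum_j\beta(v_j,d_j)\le f$. Let $C_j$ be the contribution of client $j$ to the objective. It suffices to prove that
\begin{equation}\label{eq:client}
C_j-\E\,\beta(v_j,d_j)\le\rho d_j\qquad\text{for every }j.
\end{equation}

\paragraph{A single client.} Fix $j$ and rescale so that $d_j=1$. Write $\alpha=\alpha_j$, $r_l=r_{j,l}$ and $\mu=m_j$. By \eqref{eq:tri}, $\alpha\le\mu+1$. The cost of the client is
\begin{equation}\label{eq:cost}
C_j=\alpha-\sum_{l=j}^n\min\{r_l-r_{l+1},\ \xi r_{l+1}\}.
\end{equation}
We may assume that $C_j>\rho$, and so $\alpha>\rho$.

If $K<j$, then $v_j=\alpha_{K'}\ge T\mu$. If $K\ge j$, then $v_j\ge r_K$, because $v_j$ is either $\alpha_{K'}\ge\alpha$ or $r_{K'}$. Moreover, $K>l\ge j$ implies $\alpha<Tm_{l+1}\le T\min\{\mu,r_{l+1}+1\}$. Defining
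\[
D=\E[h(\alpha)-h(T\mu)]^+,\qquad p(r)=\bar G\Bigl(\frac{\alpha}{\min\{\mu,r+1\}}\Bigr),
\]
we obtain $\alpha-\gamma-\E\,h(v_j)\le D+\sum_lp(r_{l+1})\bigl(h(r_l)-h(r_{l+1})\bigr)$.

Let $\tau(v,r)=p(r)(h(v)-h(r))-\xi r$, and call a step $(r_l,r_{l+1})$ \emph{harmful} if its $\tau$-value is positive. For a harmful step, the minimum in \eqref{eq:cost} is $\xi r_{l+1}$. For any other step, that minimum is at least $p(r_{l+1})(h(r_l)-h(r_{l+1}))$. Hence
\begin{equation}\label{eq:harm}
C_j-\E\,h(v_j)\le\gamma+D+\sum_{\text{harmful }(v,r)}\tau(v,r).
\end{equation}
The next two lemmas reduce this sum to a single step and bound that step.

\begin{lemma}\label{lem:merge}
If there is a harmful step, then the sum in \eqref{eq:harm} is at most $\tau(\alpha,r)$ for some $r\in[0,\alpha]$.
\end{lemma}

\begin{lemma}\label{lem:single}
Let $\rho<\alpha\le\mu+1$ and $0\le r\le\alpha$. Then $D+[\tau(\alpha,r)]^+\le\rho-\gamma$.
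\end{lemma}

Together with \eqref{eq:harm}, they give \eqref{eq:client} and complete the proof of Theorem~\ref{thm:linear}.

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
We repeatedly replace two consecutive harmful steps $(v,r)$ and $(v',r')$, where $r\ge v'$, by $(v,r')$. Both $r$ and $r'$ are always endpoints of original harmful steps, so \eqref{eq:cost} gives
\begin{equation}\label{eq:big}
\alpha>\rho+\xi(r+r').
\end{equation}
Let $p=p(r')>0$. The replacement changes the sum by at least $\xi r-(1-p)(\alpha-r)$. Suppose that this is negative. Then $p<1$, and using $\tau(v',r')>0$ we get
\begin{equation}\label{eq:two}
\alpha>\Bigl(1+\frac{\xi}{1-p}\Bigr)r,\qquad r>\max\{r',\gamma\}+\frac{\xi r'}{p}.
\end{equation}
Let $a=\alpha/(r'+1)$, so that $p\le\bar G(a)$. The ratio $(\max\{r',\gamma\}+\xi r'/p)/(r'+1)$ is smallest at $r'=0$ or at $r'=\gamma$. Therefore
\[
a>\min\Bigl\{\gamma^2,\ \gamma\theta\Bigl(1+\frac{\gamma\xi}{p(1-p)}\Bigr)\Bigr\}.
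\]
From $p(1-p)\le1/4$ we get $a>1.51$, and so $p<0.26$. The second entry then exceeds $1.79>\gamma^2$. Thus $a>\gamma^2$ and $p<0.13$.

Now \eqref{eq:two} gives $r>\gamma+2.4r'$ and $\alpha>\gamma r>1.73+3.1r'$, while \eqref{eq:big} gives $\alpha>2.31+r'$. Averaging the last two bounds yields $a>2$. This forces $p=0$, a contradiction.

So no replacement decreases the sum. When a single step $(v,r)$ remains, we use $\tau(v,r)\le\tau(\alpha,r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
The quantity $D$ is largest for $\mu=\alpha-1$. There, $D\le\rho-\gamma$ is the inequality $I(1/\mu)\ge0$. So assume that $\tau(\alpha,r)>0$, and let $\Phi=D+\tau(\alpha,r)$.

If $r>[\mu-1]^+$, we lower $r$ to this value. If $\mu\ge1$, we then lower $\mu$ to $\max\{\alpha-1,r+1\}$. Neither move changes $p(r)$ or decreases $\Phi$. Three cases remain.

\smallskip\noindent\textbf{Case 1: $r=\mu-1\ge\gamma$.} Let $a=\alpha/\mu\le1+\theta$. If $a<1$, then $\Phi=\alpha-\gamma r\le1-\xi\gamma=\rho-\gamma$. Otherwise, the choice of $\pi$ gives $\E[T-\gamma\theta;\,T\le a]=a-1$. Hence
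\[
\Phi=1-\xi r+\theta G(a)(r-\gamma)=\rho-\gamma-(r-\gamma)(\xi-\theta G(a))\le\rho-\gamma,
\]
because $\theta\ln2<0.3<\xi$.

\smallskip\noindent\textbf{Case 2: $r=[\mu-1]^+<\gamma$.} Let $d=1/\mu>\theta$ and $a=\alpha d\le1+d$. Then
\[
d\,\Phi=a-\gamma d-\xi[1-d]^+-\E\bigl[[T-\gamma d]^+;\,T\le a\bigr].
\]
The derivative with respect to $a$ is $1-\pi(a)(a-\gamma d)\ge0$. At $a=1+d$, the claim is $J(d)\ge0$.

\smallskip\noindent\textbf{Case 3: $\mu=\alpha-1>r+1$.} Let $a=\alpha/(r+1)$, which lies in $(1,1+\theta')$ since $p(r)>0$. We keep $\mu=\alpha-1$ and move to a point with $\alpha=r+2$, where Case~1 or Case~2 applies. For $\mu\ge\gamma$, the term $D=\E[1-(T-1)(\alpha-1)]^+$ is non-increasing in $\alpha$. So it suffices to check that the following moves do not decrease $\tau$.
\begin{itemize}
\item If $r<\gamma$, increase $r$ with $\alpha$ fixed. The derivative of $\tau$ in $r$ is $\pi(a)\,\alpha(\alpha-\gamma)/(r+1)^2-\xi\ge0.6-\xi>0$, since $\alpha(\alpha-\gamma)\ge(\alpha-1)^2$ for $\alpha\ge2$.
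\item If $r>\gamma$, decrease $r$ with $a$ fixed. The derivative of $\tau$ in $r$ is $\bar G(a)(a-1)-\xi\le1/4-\xi<0$.
\item If $r=\gamma$, decrease $\alpha$. Here $a\ge1+\theta$, and the derivative of $\tau$ in $\alpha$ is $\bar G(a)-0.6\,\theta(\alpha-\gamma)\le1-\ln2-1.2\,\theta<0$.
\end{itemize}
The first two moves stop when $\alpha=r+2$ or $r=\gamma$, and the third stops when $\alpha=r+2$.
\end{proof}

\appendix

\section{Deferred Proofs}\label{app}

The two lines in the definition of $\omega$ cross at $z_\star=0.32/0.274\approx1.16788$. Let
\[
\Delta=\int_1^{z_\star}(0.32/z-0.274)\,dz\approx0.003662.
\]
Then $\int_1^2W$ equals $1.583\ln2-0.769-\Delta$, plus a term between $0.008\ln(2/1.72)$ and $0.008\ln(2/1.7)$. This gives the first of the two estimates
\[
0.32579\le\int_1^2W(z)\,dz\le0.3259,\qquad P:=\int r\psi(u)\,dw=0.768\,\ph+0.2597<1.5024.
\]

\begin{proof}[Proof of Lemma~\ref{lem:base}]
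At $t=\infty$, the integrand of $X_t(h_0)$ is $1+\ph\sigma-\rho$ for the passive type, $z(a)-1$ for a golden type, and $1-\ph\sigma+\sigma r$ for a late type. Hence
\[
X_\infty(h_0)\ge-0.52876+0.32579+0.21188>0.0089.
\]
For finite $t=1+x$, put $c_r=\ph^2\sigma(r-1)+1-\ph\sigma$. Then
\[
X_t(h_0)-X_\infty(h_0)=[1-1.52x]^+-\ph^2\sigma[\ph-1.52t]^+-\omega(z)\ind_{z\le2}-\sum_rw_r\bigl(c_r+(r+1)x\bigr)\ind_{x\le1/(r+1)}.
\]
For $z\le2$ all four late types appear, with $\sum w_rc_r\approx0.177722$ and $\sum w_r(r+1)=0.4927$. The difference is then at least
\[
\min\{1.2712-0.4952z,\ 1.591-0.7688z\}-\omega(z).
\]
This is at least $0.0078$ for $z\le1.7$, and non-negative for $1.7<z\le2$.

For $z>2$ and $x\le1/2$, the difference decreases between consecutive points $x=1/(r+1)$. Its values at $x=1/2.45,\ 1/2.3,\ 1/2.15,\ 1/2$ all exceed $0.0007$. For $x>1/2$ it equals $[1-1.52x]^+$. This proves the first claim.

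For the second claim, note that $\psi(V_t)=1$ for golden types at all times. If $z\le1.7$, the same holds for the late types, so the integral is at least $\psi(1.52)+0.768+0.233-P>0.33$. If $z>1.7$, then $1.52t>\ph$, so it is at least $1+0.768-P>0.26$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
\textbf{Payments.} A golden type has $u-\ph=(z(a)-1)/\ph$. Extending $W$ by $0$ beyond $2$, we get for every $v\ge0$
\[
\Pi(y)\le0.2597y+\int_1^{1+\ph y}W(z)\,dz\le(0.2597+\ph v)\,y+\int_1^2[W(z)-v]^+\,dz.
\]
For $v\in\{0.34,\,0.45\}$, the last integral equals $1.583\ln\frac{1.583}{0.769+v}-(0.814-v)-\Delta$. This is below $0.0857$ and $0.046$, respectively. We also use $v=0$, and $\Pi(\infty)=\int W+\sum w_r(r+2-\ph r)<0.632$. In both ranges, therefore,
\begin{equation}\label{eq:Pi}
\Pi(y)\le\min\{Py,\ By+Ay_0,\ 0.26y+0.326,\ 0.632\}.
\end{equation}

\textbf{Bids.} We claim that
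\begin{equation}\label{eq:Lam}
\Lambda_t(1/2)\ge B/2,\qquad\Lambda_t(1)\ge0.632-Ay_0.
\end{equation}
If $t>1.5$, the passive type alone has $V_t-\ph>0.66$, which suffices. If $z>2$ and $t\le1.5$, the passive type contributes at least $0.48$ for $y\in\{1/2,1\}$. The late type with $r=1$ adds $0.14y$, which again suffices. For $z\le2$ and $y\in\{1/2,1\}$ we have
\[
\Lambda_t(y)=[1.52t-\ph]^++yW(z)+\sum_rw_r\min\{y,(r+1)t-\ph\},\qquad1.52t-\ph\ge0.5805z-0.6787.
\]

Take $y=1/2$. On $[1,z_\star]$ the expression decreases in $z$, since $W'<-0.9$ and the sum has slope at most $0.11$. On $[z_\star,2]$ the sum equals $0.233/2$, so
\[
2\Lambda_t(1/2)\ge1.161z+1.583/z-1.894.
\]
This exceeds $0.81$ by the AM--GM inequality, and it exceeds $1$ for $z\ge1.7$.

Take $y=1$. The first two terms add up to at least $0.46$. Indeed, $W>0.58$ on $[1,z_\star]$, and $0.5805z+1.583/z-1.448>0.46$ everywhere. The sum is always at least $0.11$, and it is at least $0.2$ for $z>1.7$. This proves \eqref{eq:Lam}.

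\textbf{Comparison.} The function $\Lambda_t$ is concave and non-decreasing, with $\Lambda_t(0)=0$. So $\Lambda_t(y)\ge By$ on $[0,1/2]$. As $P\le A+B$, the first two bounds in \eqref{eq:Pi} prove the lemma there. On $[1/2,1]$ we have $0.26y+0.326\le\Lambda_t(y)+Ay_0$, because \eqref{eq:Lam} gives this at both endpoints. For $y\ge1$ we use the last bound in \eqref{eq:Pi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onevar}]
We have $I'(d)=\bar G(1+d)-\gamma\bar G(\gamma d)+0.9$. Hence $I''=\gamma^2\pi(\gamma d)-\pi(1+d)$, so $I$ is concave on $[0,1/\gamma]$ and convex on $[1/\gamma,10/9]$. For $\theta\le d\le\theta'$, put $s=\max\{1,\gamma(d/\theta-1)\}$. Then
\[
I(d)=\E\,T-1-(\gamma-0.9)d-0.3(\theta'-d)^2+\theta(s\ln s-s+1),\qquad\E\,T\approx1.343425.
\]
The concave part is non-negative because $I(0)=0$ and $I(1/\gamma)>0.017$. The convex part lies above its tangent at $0.87$, where $I>0.0017$ and $0<I'<0.01$. Since $0.87-1/\gamma<0.12$, this part is positive too.

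Next, $J(d)=I(d)+\xi[1-d]^+-(1-\xi d)\bar G(1+d)$. For $d\ge\theta'$ this is at least $I(d)$. On $[\theta,\theta']$ we have $J''=I''-1.2\xi$. So $J$ is concave on $[\theta,1/\gamma]$, where $J(\theta)=0$ and $J(1/\gamma)>0.009$. On $[1/\gamma,\theta']$ it is convex, because $\pi(\gamma d)>1$ there. Its tangent at $0.81$, where $J>0.006$ and $0<J'<0.01$, is positive on this interval.
\end{proof}

\end{document}
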